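# How Many Chunks Does Online Caching Need? Regret and Discrepancy in Coded Caching Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online caching in bipartite networks when each file consists of $F$ coded chunks that cannot be subdivided. The no-regret guarantee of supergradient caching is stated for arbitrary fractions of files. We show that whole chunks create a regret floor of exactly $\delta/F$ per request, where $\delta$ is a discrepancy parameter of the network. A deterministic policy attains this floor. Against an adversary that observes past cache contents, no policy with sublinear prefetching traffic goes below it. Rounding each cache separately gives $\delta\le d$ when users reach at most $d$ caches. For planar small-cell networks with at most $d$ stations in range of any point, we prove $\delta=O(d^{1/4})$, independently of the network, cache and library sizes. For $F\ge d$, the square lattice gives a matching lower bound, and the worst case over hierarchies of depth $d$ is $\Theta(\min\{d,\log 2F\})$. For every connectivity matrix, we determine the worst case over capacities up to logarithmic factors. The main tool is a method that rounds all files simultaneously while respecting every cache capacity exactly.

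## I. Introduction

Coded femtocaching lets a user assemble a file from the small-cell base stations (SBSs) around it [2]. Paschos, Destounis and Iosifidis [1] showed that such a network can be operated without any popularity model: their Bipartite Supergradient Caching Algorithm (BSCA) has no regret against the best static configuration. Its decisions are real numbers, however, and *a cache stores a whole number of chunks*. Here we determine *how much of the guarantee survives this restriction*. The answer depends on the geometry of the network, and connects online caching with discrepancy theory.

### A. Motivation

A footnote of [1] supports the fractional model by noting that files have thousands of chunks, so that nearest-integer rounding causes little error. In a network, two difficulties arise. First, such rounding can overflow a cache, so the files must be rounded jointly. Second, a user who reaches $d$ caches accumulates $d$ rounding errors. The adversary of [1] may exploit past caching decisions, and can therefore keep requesting the file and location where these errors are worst.

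Rounding everything down is feasible and costs at most $d$ chunks per request. To improve on this, neighboring caches must make errors that cancel, for every user and every file at once. We ask: *how much cancellation does a network permit, and hence how many chunks does it need?*

### B. Methodology and Contributions

We reduce the online question to a static quantity $\delta$, the *chunk deficit*. The best achievable long-run regret per request is $\delta/F$. For caches that hold $C$ files each, $F\ge d$, and a large library, the worst-case values are as follows.

| Network class | Chunk deficit $\delta$ |
|---|---|
| One cache | $CF/(CF+1)$ |
| Hierarchies of depth $d$ | $\Theta(\min\{d,\log 2F\})$ |
| Planar cells of density $d$ | $\Theta(d^{1/4})$ |
| Arbitrary networks of degree $d$ | $d\,CF/(CF+1)$ |

Our contributions are the following.

- *Regret floor.* We identify the linear term of the minimax regret exactly (Theorem 1). All lower bounds in the table hold even when the benchmark must also store whole chunks.
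- *Simultaneous rounding.* We round any number of files under exact capacity constraints, with errors that do not grow with the library. This determines the worst-case deficit of every connectivity matrix up to logarithmic factors (Theorem 2).
- *Fourth-root law.* Our main result is a local rounding algorithm for planar cells with deficit $O(d^{1/4})$, together with a matching lower bound on the square lattice (Theorem 3).
- *Other topologies.* We solve hierarchies up to constants and the worst network exactly (Theorems 4 and 5).

### C. Paper Organization

Section II reviews earlier work, and Sections III and IV define the model and the problem. Section V gives the online policy and Section VI the rounding method. Section VII treats planar networks, Section VIII covers other topologies and extensions, and Section IX concludes.

## II. Background and Related Work

### A. Online Caching with Integral Decisions

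LRU and LFU have linear regret [3]. Against a request sequence fixed in advance, randomization restores sublinear regret for whole files, both in one cache [4], [5] and in networks, where the benchmark also stores whole files [6]. These guarantees rely on the requests being independent of the policy's random choices.

Finite resolution has been studied in binary prediction, where a $K$-state predictor pays regret of order $1/K$ per round [7]. In the static multi-coverage problem with threshold $F$, rounding loses a fraction of order $F^{-1/2}$ of a known objective [8]. *To our knowledge, the dependence of caching regret on the chunk count and the topology has not been determined.*

### B. Discrepancy and Rounding

Rounding a single file, without capacities, is a linear discrepancy problem. Lovász, Spencer and Vesztergombi [9] proved the determinant lower bound by a volume argument, which we reuse. Matoušek [10] and Jiang and Reis [11] showed that this bound is nearly tight, and our Lemma 2 is a form of their Cauchy–Binet estimate. The exponent $1/4$ is classical for two-colorings with respect to halfplanes, through Alexander's lower bound and Matoušek's upper bound. We borrow the chaining and Fourier methods of that theory; see [12].

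Our problem has one color per file, with arbitrary fractional targets. Doerr and Srivastav [13] developed multicolor discrepancy, and the dimension count in Lemma 1 comes from their multicolor Beck–Fiala theorem. We combine it with the tight-constraint and potential methods of [14]–[16]. Applying [11] directly to the joint constraints of all files gives factors that grow with the number of files. *Our bounds have no such factors, and the planar bound has no logarithms at all.* The hierarchical case is a variant of the cup game [17], [18], whose averaging argument we adapt.

## III. System Model

**Network Connectivity.** There are $I$ user locations and $J$ caches. The nonzero matrix $A=(\ell_{ij})\in\{0,1\}^{I\times J}$ records whether location $i$ reaches cache $j$. Each location reaches at most $d$ caches. A macro base station supplies whatever the caches do not.

**File Requests.** The library has $N$ files. In slot $t=1,\dots,T$, one request $r_t=(n,i)$ arrives, for file $n$ at location $i$.

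**Caching.** Files are MDS coded, so any $F$ distinct coded chunks recover a file, and different caches hold different chunks. Cache $j$ has room for $FC_j$ chunks, where $0\le C_j\le N$ is an integer. We write $C=\max_jC_j$ and assume $C\ge1$. Measured in chunks, the fractional and integral configurations are

$$
\mathcal Y=\Big\{y\in[0,F]^{N\times J}:\ \sum_n y^{n,j}\le FC_j\ \ \forall j\Big\},\qquad \mathcal X=\mathcal Y\cap\mathbb Z^{N\times J}.
$$

The row $y^n\in\mathbb R^J$ is the placement of file $n$.

**Definition 1.** A *chunked policy* selects $x_t\in\mathcal X$ as a function of $r_1,\dots,r_{t-1}$ and, possibly, private randomness.

The adversary knows the policy and selects $r_t$ after seeing $x_1,\dots,x_{t-1}$.

## IV. Problem Statement & Formulation

### A. Cache Utility

We use the hit-ratio utility, and return to weighted utilities in Section VIII. Under optimal routing, the fraction of request $(n,i)$ served by the caches is

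$$
f_{n,i}(y)=\min\{1,\ (Ay^n)_i/F\}.
$$

### B. Problem Formulation

The regret and the prefetching traffic of a policy are

$$
R_T=\sup\mathbb E\Big[\max_{y\in\mathcal Y}\sum_{t}f_{r_t}(y)-\sum_t f_{r_t}(x_t)\Big],\qquad
\Gamma_T=\sup\mathbb E\sum_{t\ge2}\frac{\|(x_t-x_{t-1})^+\|_1}{F},
$$

with suprema over adversaries. We write $R_T^\circ\le R_T$ for the regret when the benchmark is restricted to $\mathcal X$.

> **Chunked Caching Problem.** Given $A$, the capacities, $N$ and $F$, find the smallest value of $\limsup R_T/T$ among chunked policies with $\Gamma_T=o(T)$.

### C. Problem Properties

**Definition 2.** The *chunk deficit* is

$$
\delta=\max_{y\in\mathcal Y}\ \min_{x\in\mathcal X}\ \max_{n,i}\ F\big(f_{n,i}(y)-f_{n,i}(x)\big).\tag{1}
$$

A configuration $y$ is *light* if $(A\lceil y^n\rceil)_i\le F$ for all $n,i$. Restricting the outer maximum to light configurations defines $\delta^\circ\le\delta$.

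Let $\mathrm{Box}(y)=\{z:\lfloor y\rfloor\le z\le\lceil y\rceil\}$. The polytope $\mathcal Y\cap\mathrm{Box}(y)$ has integer vertices, since it is an integer box cut by cardinality constraints on disjoint sets of coordinates. If $y$ is light, every utility is linear on this polytope. Consequently,

$$
\sum_t f_{r_t}(y)\le\max_{x\in\mathcal X}\sum_t f_{r_t}(x)\quad\text{for every light }y\text{ and every request sequence.}\tag{2}
$$

Utilities are monotone. When bounding $\delta$ from above, we may therefore increase $y$ until every cache is full. Its column sums are then integers.

## V. Chunked Supergradient Caching Algorithm

### A. The Policy

The policy runs BSCA on a virtual fractional configuration and stores a rounded copy. Let $\mathsf{Rd}:\mathcal Y\to\mathcal X$ be a map with $f_{n,i}(\mathsf{Rd}(y))\ge f_{n,i}(y)-\bar\delta/F$ for all $y,n,i$. By (1), such a map exists with $\bar\delta=\delta$.

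**Algorithm 1** (block length $1\le\tau\le T$).

1. Set $y=0$, $M=\lceil T/\tau\rceil$ and $\eta=\sqrt{2JC}/(\tau\sqrt{dM})$.
2. Store $\mathsf{Rd}(y)$ and serve the next $\tau$ requests.
3. Let $g^{n,j}$ count the requests $(n,i)$ in this block with $\ell_{ij}=1$ and $(Ay^n)_i<F$.
4. Replace $y$ by the Euclidean projection of $y+\eta Fg$ onto $\mathcal Y$, and return to step 2.

### B. Performance

> **Theorem 1 (Regret Floor).**
> (a) Algorithm 1 satisfies $R_T\le \bar\delta T/F+2\sqrt{dJC\tau T}$ and $\Gamma_T\le JCT/\tau$.
>
> (b) Every deterministic policy has $R_T\ge\delta T/F$. Every randomized policy has $R_T+\Gamma_T\ge\delta T/F-2$.
>
> (c) Part (b) also holds with $R_T^\circ,\delta^\circ$ in place of $R_T,\delta$.

*Proof.* (a) We use the standard guarantee of projected supergradient ascent [19], [1]. On a convex set of diameter at most $\Delta$, with supergradient norms at most $\Lambda$ and step $\Delta/(\Lambda\sqrt M)$, its regret over any $M$ concave functions is at most $\Delta\Lambda\sqrt M$.

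Apply this to the block utilities in the variable $y/F$, with $\Delta=\sqrt{2JC}$, $\Lambda=\tau\sqrt d$ and $M\le2T/\tau$. Rounding adds at most $\bar\delta/F$ per request. There are at most $T/\tau$ reconfigurations, each fetching at most $JC$ files.

(b) Fix a maximizer $y$ in (1). For each $x\in\mathcal X$, choose a request $r(x)$ with $f_{r(x)}(y)-f_{r(x)}(x)\ge\delta/F$. Against a deterministic policy, the adversary computes $x_t$ and requests $r(x_t)$. Against a randomized one, it requests $r(x_{t-1})$ for $t\ge2$, and

$$
f_{r_t}(x_t)\le f_{r_t}(x_{t-1})+\|(x_t-x_{t-1})^+\|_1/F.
$$

Summing gives $R_T+\Gamma_T\ge(T-1)\delta/F-1$, and $\delta\le F$.

(c) Repeat the argument with a light maximizer and apply (2). ∎

With $\tau=\lceil T^{1/3}\rceil$, both the learning term and the traffic are $O(T^{2/3})$. The value of the Chunked Caching Problem is therefore exactly $\delta/F$. It remains to evaluate $\delta$.

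## VI. Cache Rounding

### A. Rounding All Files Together

The capacity constraints consume at most half of the available degrees of freedom. Each file may therefore spend just under half of its own on controlling its errors. We now make this precise.

For $z\in\mathbb R^J$, let $S(z)$ be the set of its noninteger coordinates.

**Definition 3.** Let $m_0\ge0$. A closed set $K\subseteq\mathbb R^J$ is *$m_0$-flexible* if the following holds at every $z\in K$ with $|S(z)|>m_0$. There is a subspace $U\subseteq\mathbb R^{S(z)}$ with $\dim U>|S(z)|/2$ such that, for each $u\in U$, we have $z+\epsilon u\in K$ whenever $|\epsilon|$ is small enough.

**Lemma 1 (Simultaneous Rounding).** Let $y\in\mathbb R^{N\times J}$ have integer column sums, and let $\mathcal M$ be a nonempty set of files. For $n\in\mathcal M$, let $K_n$ be an $m_n$-flexible set containing $y^n$. Then some $z\in\mathrm{Box}(y)$ with the same column sums satisfies $z^n\in K_n$ for all $n\in\mathcal M$, and $|S(z^n)|\le m_n$ for at least one $n\in\mathcal M$.

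*Proof.* The points of $\mathrm{Box}(y)$ that have the given column sums and satisfy all constraints $z^n\in K_n$ form a nonempty compact set. Choose $z$ in it with the largest Euclidean norm. Suppose that $|S(z^n)|>m_n$ for all $n\in\mathcal M$, and let $q$ be the total number of noninteger entries of $z$.

Take the product of the subspaces from Definition 3 for $n\in\mathcal M$ and of the spaces $\mathbb R^{S(z^n)}$ for $n\notin\mathcal M$. Its dimension exceeds $q/2$. A column containing a noninteger entry contains at least two, so there are at most $q/2$ such columns. The product thus contains some $u\ne0$ with zero column sums. For small $\epsilon>0$, both points $z\pm\epsilon u$ are feasible, and one has larger norm than $z$. This is a contradiction. ∎

We apply the lemma repeatedly. Whenever a file reaches its threshold, we either give it a new flexible set or *release* it from $\mathcal M$. Integer entries never change again. Once all files are released, we round the remaining entries up or down, preserving each column sum. After a file is released with $m$ noninteger entries, each of its sums $(Az^n)_i$ changes by at most $m$.

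We build flexible sets using

$$
V(z)=\sum_j\{z_j\}(1-\{z_j\}),
$$

where $\{\cdot\}$ is the fractional part. This function is continuous, and $0\le V(z)\le|S(z)|/4$. Its second derivative along $u\in\mathbb R^{S(z)}$ is $-2\|u\|^2$.

### B. The Deficit of a General Network

Let $D=D(A)$ be the maximum of $|\det B|^{1/k}$ over all $k$ and all $k\times k$ submatrices $B$ of $A$.

> **Theorem 2 (General Networks).** For all capacities, $N$ and $F$,
> $$\delta\le 11D\sqrt{\ln(2I)\ln(2J)}+3.$$
> Conversely, for every $A$ and $F\ge d$, there are capacities and a library size for which $\delta^\circ\ge D/(4e)$.

The hereditary discrepancy of $A$ lies in the same window, up to constants [9], [11]. The proof uses two lemmas that we also need in Section VII.

**Lemma 2.** Let $a$ be a random row of $A$, with any distribution, restricted to a set of $m$ columns. Put $\Sigma=\mathbb E[aa^\top]$. For any set $S$ of $k$ of these columns,

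$$
\det\Sigma_{S,S}\le\frac1{k!}\max_B(\det B)^2,\tag{3}
$$

where $B$ ranges over the square submatrices with column set $S$ (the maximum is zero if there are none). The $k$-th largest eigenvalue of $\Sigma$ satisfies $\lambda_k\le e^2mD^2/k^2$.

*Proof.* Let $\mu$ be the row distribution. By Cauchy–Binet, $\det\Sigma_{S,S}=\sum_{|Q|=k}(\det A_{Q,S})^2\prod_{i\in Q}\mu_i$. The products sum to at most $1/k!$, which gives (3).

Next, $\lambda_k^k$ is at most the $k$-th elementary symmetric function of the eigenvalues, which equals the sum of the principal $k\times k$ minors. Hence $\lambda_k^k\le\binom mkD^{2k}/k!\le(e^2mD^2/k^2)^k$. ∎

**Lemma 3.** Let $B$ be a $k\times k$ submatrix of $A$. Give its caches capacity $C$ and all other caches capacity zero. If $F\ge d$ and $N\ge2CF$, then $\delta^\circ\ge|\det B|^{1/k}/(4e)$.

*Proof.* Assume $\det B\neq0$. Let $v\in[0,1]^k$ maximize $\min_{x\in\mathbb Z^k}\|B(v-x)\|_1$, and call the maximum $\gamma$. The $\ell_1$ balls of radius $\gamma$ around the lattice $B\mathbb Z^k$ cover $\mathbb R^k$. Comparing volumes gives $(2\gamma)^k/k!\ge|\det B|$, so $\gamma\ge k|\det B|^{1/k}/(2e)$. By symmetry, $\mathbf 1-v$ is also a maximizer.

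Let $y$ give placement $v$ to $CF$ files, placement $\mathbf 1-v$ to another $CF$ files, and nothing to the rest. Then every cache is full and $y$ is light.

Fix $x\in\mathcal X$, and consider the numbers $(B(y^n-x^n))_i$ over these $2CF$ files and the $k$ rows. Their mean absolute value is at least $\gamma/k$. Their sum is nonnegative, because $B\ge0$ and $x$ respects the capacities. One of them is therefore at least $\gamma/(2k)$. As $y$ is light, that number equals $F(f_{n,i}(y)-f_{n,i}(x))$. ∎

*Proof of Theorem 2.* Lemma 3 gives the lower bound. For the upper bound, fix a full configuration $y$ and $\beta>0$. Define

$$
\Psi_n(z)=\ln\sum_i e^{\beta(A(y^n-z))_i}+30\beta^2D^2\ln(1+V(z)),\qquad K_n=\{z:\Psi_n(z)\le\Psi_n(y^n)\}.
$$

We claim that $K_n$ is $3$-flexible. Take $z\in K_n$ with $m=|S(z)|\ge4$, and differentiate only in the coordinates $S(z)$. The Hessian of the first term is at most $\beta^2\Sigma$, where $\Sigma$ is as in Lemma 2, with row probabilities proportional to the exponentials.

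Put $k=\lceil m/4\rceil$. Let $U$ be the subspace orthogonal to $\nabla\Psi_n(z)$ and to the top $k-1$ eigenvectors of $\Sigma$. Then $\dim U\ge m-k>m/2$. Along a unit vector of $U$, the first derivative of $\Psi_n$ vanishes and the second is at most

$$
\beta^2D^2\Big(\frac{16e^2}{m}-\frac{60}{1+m/4}\Big)\le\frac{\beta^2D^2}{m}(16e^2-120)<0.
$$

This proves the claim.

Now apply Lemma 1 repeatedly, releasing each file once it has at most three noninteger entries. At its release, its placement $z$ lies in $K_n$, so

$$
(A(y^n-z))_i\le\frac{\Psi_n(y^n)}{\beta}\le\frac{\ln(2I)}\beta+30\beta D^2\ln(2J).
$$

The best $\beta$ makes the right side $2\sqrt{30}\,D\sqrt{\ln(2I)\ln(2J)}$. Later changes add at most $3$. ∎

## VII. The Planar Case

A network is *planar of density $d$* if its SBSs and users are points in the plane, a user reaches exactly the SBSs within a common range $\rho$, and every disc of radius $\rho$ contains at most $d$ SBSs.

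> **Theorem 3 (Fourth-Root Law).** There are absolute constants $c,c'>0$ with the following properties.
>
> (a) Every planar network of density $d$ has $\delta\le c'd^{1/4}$, for all capacities, $N$ and $F$.
>
> (b) Place SBSs of equal capacity $C$ on the lattice $\{1,\dots,\sqrt J\}^2$, let $1\le\rho\le\sqrt J$, and allow users everywhere. Let $d$ be the largest number of SBSs that a user reaches. If $F\ge d$ and $N\ge2CF$, then $\delta^\circ\ge c\,d^{1/4}$.

In (b), users who reach the same SBSs count as one location.

### A. Rounding for Planar Cells

*Proof of Theorem 3(a).* Partition the plane into half-open squares of side $\rho$. A square contains at most $d$ SBSs, and a user's disc meets at most nine squares. It suffices to round a full configuration within each square, with error $O(d^{1/4})$ for every file and every disc.

A *trace* is the subset of a given set of SBSs covered by a disc of radius $\rho$. We identify it with its indicator vector. Any $m$ SBSs have $O(m^2)$ traces, since an arrangement of $m$ circles has $O(m^2)$ vertices, edges and faces. For set systems with this property, Haussler's packing lemma [20], in the form of [12, Ch. 5], provides a constant $c_1\ge1$ such that:

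> For $1/2\le h\le m$, a family of traces on $m$ points with pairwise Hamming distances greater than $h$ has at most $c_1(m/h)^2$ members.

Each file passes through its own sequence of stages. Suppose a stage starts at placement $z_0$, with $m=|S(z_0)|\ge16c_1$. We construct an $(m/2)$-flexible set containing $z_0$ on which every disc sum changes by $O(m^{1/4})$.

*Step 1: decomposing the traces.* Put $h_s=4\sqrt{c_1m}\,2^{-s}$ for $s=0,\dots,L$, where $L$ is the first index with $h_L<1$. Let $\mathcal P_s$ be a maximal family of traces on $S(z_0)$ with pairwise distances greater than $h_s$. Then $|\mathcal P_s|\le4^sm/16$, and $\mathcal P_L$ contains every trace.

For $s\ge1$, subtract from each member of $\mathcal P_s$ a nearest member of $\mathcal P_{s-1}$. Let $\mathcal V_s$ be the set of nonzero differences. By maximality, $\|v\|^2\le h_{s-1}$ for $v\in\mathcal V_s$. Every trace is a member of $\mathcal P_0$ plus at most one vector from each $\mathcal V_s$.

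*Step 2: the set.* Define $\xi_v(z)=\langle v,z-z_0\rangle/\|v\|$, and

$$
W(z)=m+\sum_{s=1}^L8^{-s}\sum_{v\in\mathcal V_s}\cosh\xi_v(z),\qquad \Psi(z)=\ln W(z)+\frac{9V(z)}m.
$$

Let $K$ consist of the points $z\in\mathrm{Box}(z_0)$ that satisfy

$$
\langle a,z-z_0\rangle=0\ \ (a\in\mathcal P_0),\qquad |\xi_v(z)|\le3s+7\ \ (v\in\mathcal V_s),\qquad\Psi(z)\le\Psi(z_0).\tag{4}
$$

By Step 1, every $z\in K$ and every trace $a$ satisfy

$$
|\langle a,z-z_0\rangle|\le\sum_{s=1}^L(3s+7)\sqrt{h_{s-1}}=O(m^{1/4}).\tag{5}
$$

*Step 3: flexibility.* Take $z\in K$ with $|S(z)|>m/2$. Since $W(z_0)\le2m$ and $V(z_0)\le m/4$, we have $W(z)\le2me^{9/4}<20m$. Each tight constraint $|\xi_v(z)|=3s+7$ contributes at least $8^{-s}e^{3s+7}/2>320$ to $W(z)$. Hence at most $m/16$ of these constraints are tight.

In the coordinates $S(z)$, the Hessian of $\ln W$ is at most $H=\nabla^2W/W$. This matrix is positive semidefinite with trace at most $1$, so at most $m/16$ of its eigenvalues exceed $16/m$.

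Let $U\subseteq\mathbb R^{S(z)}$ be the subspace orthogonal to:

- all members of $\mathcal P_0$;
- all $v$ whose constraints are tight;
- the eigenvectors of $H$ with eigenvalues above $16/m$;
- the gradient $\nabla\Psi(z)$.

These are at most $3m/16+1\le m/4<|S(z)|/2$ conditions, so $\dim U>|S(z)|/2$. Along $u\in U$, the first derivative of $\Psi$ vanishes and the second is at most $(16-18)\|u\|^2/m$. Small moves in either direction therefore preserve (4), and $K$ is $(m/2)$-flexible.

*Step 4: assembling the stages.* Apply Lemma 1 repeatedly to the current sets of all unreleased files. Each application ends the stage of at least one file. That file starts a new stage, while files that have not finished keep their sets. A file that would start a stage with fewer than $16c_1$ noninteger entries is released instead.

For each file, $m$ starts at no more than $d$ and at least halves from one stage to the next. By (5), its total error is at most $\sum_{k\ge0}O((d/2^k)^{1/4})+16c_1=O(d^{1/4})$. ∎

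The separate stages are what remove the dependence on $N$. A file pays (5) once per halving of its own noninteger entries, however long the other files take.

**Implementation.** Within a square, the maximization in Lemma 1 can be replaced by a walk. Compute a unit direction $u$ as in that lemma, with its sign chosen so that $\langle u,z-y\rangle\ge0$. Move a distance $1/d$, stopping early if an entry becomes integral or another constraint on some $\xi_v$ becomes tight.

This step is safe. The third derivative of $\ln W$ along $u^n$ is the third central moment of a variable bounded by $\|u^n\|$, so it is at most $2\|u^n\|^3$. Also, $V$ is quadratic along the move. A move of length $\epsilon\le1/d$ thus changes each $\Psi$ by at most $-\epsilon^2\|u^n\|^2/m+\epsilon^3\|u^n\|^3/3\le0$.

Each full move increases $\|z-y\|^2\le Nd$ by at least $d^{-2}$. There are $O(Nd)$ short moves, because integer entries stay fixed and tight constraints stay tight within a stage. A square therefore needs $O(Nd^3)$ moves, each requiring eigenvector computations and a linear system. Different squares need no coordination.

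### B. Regret Lower Bound

*Proof of Theorem 3(b).* By Lemma 3, it suffices to find a $J\times J$ submatrix $B$ with $|\det B|^{1/J}=\Omega(\sqrt\rho)$, since $d\le9\rho^2$. Such a submatrix uses every cache, so all capacities stay equal.

Choose a user uniformly in a square of area $9J$ that contains all coverage discs. Let $a$ be its row of $A$ (zero if it reaches no SBS), and put $\Sigma=\mathbb E[aa^\top]$. Let $\chi$ be the indicator of the disc of radius $\rho$ at the origin. For $z\in\mathbb R^J$, put $\hat z(\omega)=\sum_pz_pe^{-\mathrm i\langle p,\omega\rangle}$, where $p$ ranges over the SBS positions. Let $\nu$ be the uniform probability measure on $[-\pi,\pi]^2$. Plancherel's theorem gives

$$
z^\top\Sigma z=\frac1{9J}\int_{\mathbb R^2}\Big(\sum_pz_p\chi(q-p)\Big)^2dq\ \ge\ \frac1{9J}\int|\hat z|^2|\hat\chi|^2\,d\nu .
$$

For a unit vector $z$, the measure $|\hat z|^2d\nu$ is a probability measure. Take logarithms, apply Jensen's inequality, and sum over an orthonormal eigenbasis $z_1,\dots,z_J$ of $\Sigma$. Since $\sum_k|\hat z_k(\omega)|^2=J$ for every $\omega$,

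$$
\frac1J\ln\det\Sigma\ge-\ln(9J)+\int\ln|\hat\chi|^2\,d\nu.\tag{6}
$$

Let $\phi(t)=\sqrt t\,\mathsf J_1(t)$, where $\mathsf J_1$ is the Bessel function of order one. The Fourier transform of the disc satisfies

$$
|\hat\chi(\omega)|^2=4\pi^2\rho\,|\omega|^{-3}\phi(\rho|\omega|)^2.
$$

We must check that the zeros of $\phi$ cost only a constant in (6). As $t\to\infty$, the standard Bessel asymptotics give

$$
\phi(t)=\sqrt{2/\pi}\cos(t-3\pi/4)+o(1),\qquad \phi'(t)=-\sqrt{2/\pi}\sin(t-3\pi/4)+o(1).
$$

For large $t$, the zeros are therefore uniformly separated, and $|\phi(t)|$ is at least a constant times the distance to the nearest zero. On bounded intervals, $\ln|\phi|$ is integrable because $\mathsf J_1$ is analytic and not identically zero. Hence the integral of $\big|\ln|\phi|\big|$ over unit intervals of $[0,\infty)$ is uniformly bounded. In polar coordinates, for $\rho\ge1$,

$$
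\int\big|\ln|\phi(\rho|\omega|)|\big|\,d\nu\le\frac1\rho\int_0^{\sqrt2\pi\rho}\big|\ln|\phi(t)|\big|\,dt=O(1).
$$

The integral in (6) is thus at least $\ln\rho-O(1)$, so $(\det\Sigma)^{1/J}=\Omega(\rho/J)$. By (3), some $J\times J$ submatrix satisfies

$$
|\det B|^{2/J}\ge(J!\,\det\Sigma)^{1/J}=\Omega(\rho).\qquad∎
$$

Theorem 3 answers the question in our title. To guarantee long-run regret at most $\varepsilon$ per request in planar networks, order $d^{1/4}/\varepsilon$ chunks per file suffice. In the range $F\ge d$, this order is also necessary.

## VIII. Other Topologies and Extensions

In the next two theorems, all caches have capacity $C$, and $p=CF$.

**Cache Hierarchies.** In a *hierarchy of depth $d$*, the caches form a rooted tree with at most $d$ levels. Each user reaches the caches on the path from some node to the root.

> **Theorem 4 (Hierarchies).** Every hierarchy of depth $d$ has $\delta\le\min\{d,\ 2+\ln(dF)\}$. For all $d,C,F$ and $N\ge2p$, some hierarchy of depth $d$ has
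> $$\delta^\circ\ge\tfrac14\min\{d,\ 1+\lfloor\log_9F\rfloor\}.$$

*Proof. Upper bound.* Rounding down gives $\delta\le d$. For the other bound, put $\tilde y=(1-1/F)y$. The *shortfall* of file $n$ at node $v$ is the sum of $\tilde y^{n,j}-x^{n,j}$ along the path from the root to $v$.

Process the nodes from the root down. At $v$, first add the entries $\tilde y^{n,v}$, which total at most $p-C$, to the inherited shortfalls. Then assign $p$ chunks one at a time, each to a file with the largest current shortfall.

Let $E_v(k)$ be the mean of the $k$ largest final shortfalls at $v$. Let $v'$ be the parent of $v$, with $E_{v'}=0$ if $v$ is the root. Let $Q$ be the set of those $k$ files. Let $Q'$ be the set of other files that received a chunk at $v$, and put $b=|Q'|\le p$.

A file in $Q'$ had the largest shortfall just before its last chunk, so it ends with at least $E_v(k)-1$. All $p$ chunks went to $Q\cup Q'$, so the total shortfall of this set is at least $C$ lower than at $v'$. Hence

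$$
(k+b)E_v(k)-b\le(k+b)E_{v'}(k+b)-C.
$$

Iterate towards the root, starting from $k_0=1$ and writing $k_t=k_{t-1}+b_t\le1+dp$. This gives $E_v(1)\le\sum_t(b_t-C)/k_t$.

The terms are nonpositive until the first one with $b_t>C$. That term is below $1$ and has $k_t>1+C$. Each later term is at most $\ln(k_t/k_{t-1})$. Therefore

$$
E_v(1)\le1+\ln\frac{1+dp}{1+C}\le1+\ln(dF).
$$

Passing from $y$ to $\tilde y$ costs at most one more chunk per request. Finally, truncating the entries of $x$ at $F$ changes no utility.

*Lower bound.* Let $L=\min\{d,1+\lfloor\log_9F\rfloor\}$. For $t\le L$, put $q_t=3^{t-1}/2\le\sqrt F/2$ and $n_t=\lceil p/q_t\rceil$, and set $n_{L+1}=1$. We have $n_{t+1}\le n_t/2$, because $p/q_t\ge6$ for $t<L$ and $n_L\ge2$. Moreover,

$$
q_t\ge p/n_t\ge q_t-q_t^2/p\ge q_t-1/4.
$$

The nodes at level $t$ are the chains $Q_1\supset\dots\supset Q_t$ with $Q_1=\{1,\dots,2p\}$ and $|Q_s|=n_s$. The parent of a chain omits its last set, and each leaf has a user. In $y$, such a node stores $p/n_t$ chunks of every file in $Q_t$. This configuration is light, since $\sum_t\lceil q_t\rceil\le(3^L-1)/2\le9^{L-1}\le F$.

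Fix $x\in\mathcal X$, and define the integers $M_t=\sum_{s\le t}(q_s-1/2)$. We descend the tree, maintaining that the files in $Q_t$ have on average at most $M_{t-1}$ chunks in the first $t-1$ nodes. After including node $t$, this average is at most $M_t+1/2$.

Let $Q_{t+1}$ consist of the $n_{t+1}$ files of $Q_t$ with the fewest chunks so far. Their average is at most $M_t$. Otherwise the remaining files, which form at least half of $Q_t$, would each have at least $M_t+1$ chunks, and the overall average would exceed $M_t+1/2$.

The single file in $Q_{L+1}$ thus has at most $M_L$ chunks on the chosen path, whereas $y$ gives it at least $M_L+L/4$. ∎

The connectivity matrix of a hierarchy is totally unimodular, so $D=1$ and any one file can be rounded with error at most one chunk. The growth in Theorem 4 comes entirely from files competing for space. It also shows that the logarithmic factor of Theorem 2 cannot be replaced by a constant. The trees in this construction have very large branching.

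**Arbitrary Connectivity.** Without structure, coordination between caches gives no worst-case benefit.

> **Theorem 5 (Worst Network).** Every network of degree at most $d$ has $\delta\le dp/(p+1)$. If $F\ge d$, $N>p$, $J>(d-1)(p+1)$, and every set of $d$ caches is the reachable set of some user, then $\delta^\circ=\delta=dp/(p+1)$.

*Proof.* Let $\theta=p/(p+1)$ and $x^{n,j}=\lceil y^{n,j}-\theta\rceil$. Each entry falls by at most $\theta$. If $x^{n,j}\ge1$, then $y^{n,j}>x^{n,j}-1+\theta\ge\theta x^{n,j}$. Every column sum of $x$ is thus an integer below $p/\theta=p+1$, so $x\in\mathcal X$.

Conversely, let $y$ store $\theta$ chunks of each of the same $p+1$ files in every cache. This is light. Under any $x\in\mathcal X$, each cache omits one of these files, so some $d$ caches omit the same one. Their user loses $d\theta$ chunks. ∎

For $d=F=1$, the floor is $C/(C+1)$, which agrees with the lower bound for LRU and LFU in [3].

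**General Utilities.** Suppose that serving file $n$ to location $i$ from cache $j$ has weight $w^{n,i,j}\in[0,w]$. Duality for the routing program of [1] gives

$$
f_{n,i}(y)=\min_{\alpha\ge0}\Big\{\alpha+\frac1F\sum_j\ell_{ij}(w^{n,i,j}-\alpha)^+y^{n,j}\Big\}.
$$

The minimum is attained at zero or at one of the reachable weights. For file $n$, collect the corresponding supergradient vectors $(\ell_{ij}(w^{n,i,j}-\alpha)^+)_j$ as the rows of a matrix $G^n$. It has at most $(d+1)I$ rows, and $F(f_{n,i}(y)-f_{n,i}(x))$ is at most the largest entry of $G^n(y^n-x^n)$. Lemma 1 permits a different set for each file, so the proof of Theorem 2 yields

$$
\delta\le11\max_nD(G^n)\sqrt{\ln(2(d+1)I)\ln(2J)}+3w.
$$

**Scope of the Lower Bounds.** For deterministic policies, the bad request sequence can be fixed in advance. For randomized policies, our proof needs the adversary to observe past configurations. This assumption cannot be dropped in general, as the oblivious-adversary results of [4]–[6] show.

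## IX. Conclusions

With finitely many chunks per file, coded caching has a regret floor that is set by the discrepancy of the network. Planar cells lose order $d^{1/4}$ chunks per request in the worst case, hierarchies lose order $\min\{d,\log2F\}$, and unrestricted networks lose almost $d$. For wireless edge caching, this justifies the fractional model quantitatively, provided that nearby stations round their decisions jointly.

Two questions remain open: the planar deficit when $F$ is much smaller than $d$, and a constant-factor formula for the deficit of an arbitrary network with prescribed capacities.
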